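# Beyond Hybrid Sampling: Misinformation Prevention in Near-Linear Time for Shallow Cascades, and Faster on All Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The misinformation prevention problem asks for $k$ seeds of a positive cascade that save as many users as possible from a rumor. For the independent cascade model with shared edge probabilities, Tong and Du gave a $(1-1/e-\epsilon)$-approximation in $O(kmn\log n/\epsilon^2)$ time and asked whether the factor $n$ can be removed. We give two algorithms with the same ratio. The first is given a number $\tau$ such that the expected number of users first reached after round $\tau$ is at most an $\epsilon$-fraction of the optimum. It runs in $\tilde O(m\tau^3)$ time for every budget, which is near-linear when $\tau$ is polylogarithmic. The second needs no assumption on the depth of the cascade and runs in $\tilde O(m(k^{1/3}n^{2/3}+k\sqrt n))$ time. Both assume that edge probabilities are at least inverse-polynomial, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. The main idea is to sample unfinished reverse searches in proportion to their probability of eventually meeting the rumor.

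## I. Introduction

A rumor can be contained by a correction that reaches users first. The quality of a correction is the number of users that it saves. This number can be far smaller than the network, and also far smaller than the rumor, which makes it expensive to estimate.

**Influence Maximization.** For the influence maximization (IM) problem [2], the reverse sampling of Borgs et al. [3] takes $\tilde O(km)$ time. Seddighin [4] and Zhang [5] recently removed the factor $k$. Sadeh et al. [6] and Spaeh et al. [7] bound the number of simulations in terms of the number of diffusion rounds, which is small in small-world networks.

**Misinformation Prevention.** The misinformation prevention (MP) problem goes back to Budak et al. [8]. A reverse search from a user $v$ is useful only if it meets the rumor, so searches from uniformly chosen users [9], [10] can be almost entirely wasted. Tong and Du [1] first simulate the rumor and then search from the users it reaches. These samples are all useful, but they are correlated, and about $kn$ simulations may be required. Their paper ends by asking for an $O(km\log n/\epsilon^2)$ algorithm.

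**Contribution.** Let $N\ge m+n$ be such that every edge probability is at least $1/N$, and let $1/N\le\epsilon\le1/2$. The notation $\tilde O$ hides factors polynomial in $\log N$ and $1/\epsilon$. Let $\mathrm{OPT}$ be the optimal value. Let $\Lambda_\tau$ be the expected number of users that the unopposed rumor first reaches after round $\tau$.

**Theorem 1.** *Given an integer $\tau\in[1,n]$ with $\Lambda_\tau\le\epsilon\,\mathrm{OPT}$, a $(1-1/e-\epsilon)$-approximation to the MP problem can be found with probability at least $1-1/N$ in expected time $\tilde O(m\tau^3)$, for every budget $k$.*

**Theorem 2.** *On every network, a $(1-1/e-\epsilon)$-approximation to the MP problem can be found with probability at least $1-1/N$ in expected time $\tilde O\big(m(k^{1/3}n^{2/3}+k\sqrt n)\big)$.*

The condition of Theorem 1 holds whenever the rumor ends within $\tau$ rounds with probability $1-N^{-3}$. The rumor may be large or small. For polylogarithmic $\tau$, the theorem answers the question of [1] up to the factors hidden in $\tilde O$, and it also removes the factor $k$. For deep cascades, Theorem 2 improves the bound polynomially but falls short of near-linear time.

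Both algorithms use the probability $h$ that an unfinished reverse search will meet the rumor. If searches are kept at a rate proportional to $h$, the work spent at a node is paid for by that node's own prevention value. The obstacle is that $h$ is a tiny reachability probability in a graph that differs from search to search. The first algorithm estimates many of these probabilities in one computation. The second shows that only a sublinear number of searches need an estimate when $k$ is small.

**Organization.** Sec. II gives the model. Sec. III shows how to estimate rare activations. Secs. IV and V prove Theorems 1 and 2, and Sec. VI concludes. Earlier ideas are credited where they are used.

## II. System Model

The network is a directed graph $G=(V,E)$ with $n$ nodes and $m$ edges. In a *realization* $g$, each edge $e$ is live independently with probability $p_e$. Let $d_g$ be the distance along live edges. Both cascades use the same realization, and the rumor wins ties.

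We merge the rumor seeds into one node $s$, delete the edges entering $s$, and discard isolated nodes, so that $n\le 2m$. For $v\neq s$, the *protector set* is
$$P_g(v)=\{u: d_g(u,v)<d_g(s,v)\}$$
if $s$ reaches $v$, and it is empty otherwise. As shown in [1], the expected number of users saved by $S$ is
$$f^*(S)=\sum_{v\ne s}\Pr[P_g(v)\cap S\ne\emptyset].$$

**Problem (MP).** Find $S\subseteq V$ with $|S|\le k$ that maximizes $f^*(S)$.

Let $S_{\rm opt}$ be an optimal set, and let $q_v$ be the probability that $s$ reaches $v$. For $v\ne s$ we have $q_v\le f^*(\{v\})\le\mathrm{OPT}$. We may assume that $s$ has an out-edge, so $1/N\le\mathrm{OPT}\le n$.

Arithmetic and uniform random draws have unit cost, and $N$ is taken sufficiently large. We set
$$K=\lceil\log^3N\rceil,\qquad \eta=N^{-4},\qquad \delta=\epsilon/C,$$
where $C$ denotes a sufficiently large constant. A quantity is *negligible* if it is $e^{-\Omega(K)}$. An event holds *w.h.p.* if it fails with probability at most $N^{-3}$.

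We use three standard results.

- **Bernstein.** Let $X_i\ge0$ be independent with $\mathbb E X_i^r\le r!\,b^{r-1}\mathbb EX_i$ for all $r\ge1$, as holds when $X_i\le b$. If the sum has mean $\mu$, it deviates by $x$ with probability at most $2\exp(-x^2/(4b\mu+2bx))$.
- **Freedman [16].** A martingale with increments at most $b$ in absolute value and total conditional variance at most $v$ ever deviates by $x$ with probability at most $2\exp(-x^2/(2v+2bx))$.
- **Greedy [17].** For weighted coverage, $k'$ greedy choices achieve a $1-e^{-k'/k}$ fraction of the best value of $k$ nodes. They take time near-linear in the total size of the sets.

### A. Derandomization of the reverse search

A reverse search from $v$ is a breadth-first search against the direction of the edges. *Expanding* a node reveals its in-edges. The *state* $\sigma$ consists of the expanded set $X$, the revealed edges, and the frontier $F$ of discovered but unexpanded nodes. Let $h(\sigma)$ be the conditional probability that $s$ reaches $v$.

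**Lemma 1.** *Suppose that $s$ has not been discovered.*

*(a) $h(\sigma)$ is the probability that $s$ reaches $F$ in a realization of $G-X$.*

*(b) If $s$ reaches $v$, then $X$ and the next node to be expanded lie in $P_g(v)$.*

*(c) If exactly $t$ layers have been expanded, then $d_g(s,v)=t+d_{g-X}(s,F)$. If this is finite, then $X\cup F\subseteq P_g(v)$.*

*Proof.* Every live edge entering $X$ starts in $X\cup F$. So a live path from $s$ to $v$ first meets $X\cup F$ at a node of $F$, and until then it uses only unrevealed edges. This gives (a). If the next node has depth $t$, all nodes of depth at most $t$ have been discovered, so $d_g(s,v)>t$. This gives (b). In (c), $F$ is exactly the set of nodes at depth $t$. ∎

### B. Guessing the optimum

**Lemma 2.** *Suppose that a routine, given $\gamma\ge\mathrm{OPT}$, either aborts or returns a set $S$ with $|S|\le k$ and a number $Y$, and that the following hold.*

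*(i) W.h.p., any returned set satisfies $f^*(S)\ge(1-1/e)(1-\epsilon)\mathrm{OPT}-O(\delta\gamma)$.*

*(ii) With probability at least $2/3$, it returns and $\mathrm{OPT}/8-O(\delta\gamma)\le Y\le10\,\mathrm{OPT}+O(\delta\gamma)$.*

*Then $\tilde O(1)$ calls give a $(1-1/e-\epsilon)$-approximation with probability at least $1-1/N$.*

*Proof.* Try $\gamma=n,n/2,n/4,\dots$, down to $1/N$, with $K$ calls for each value. Stop when more than half of the calls return $Y\ge\gamma/20$, and output one of their sets.

While $\gamma\ge\mathrm{OPT}$, more than half of the calls satisfy (ii), except with negligible probability. So we stop no later than the first $\gamma\le2\,\mathrm{OPT}$, and we stop only if $\gamma\le400\,\mathrm{OPT}$. Now apply (i). ∎

## III. Estimating Rare Activations

Feng, Fu and Guo [12] approximate two-terminal reliability in $\tilde O(nm)$ time. They restart an exploration from saved snapshots, defer selected nodes, and track a prediction martingale. We adapt these ideas to obtain near-linear time when probabilities below $\eta$ can be ignored.

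We first prove a weak, directed form of an inequality proposed by Kozma and Nitzan [13].

**Lemma 3.** *If $q_y\ge\zeta$ for all $y\in U$, then for every node $z$ and integer $M\ge1$,*
$$\Pr[U\text{ reaches }z]\le Mq_z+|U|e^{-\zeta M}.$$

*Proof.* Explore $M$ independent realizations from $s$, one after another, and let $R$ be the union of the reached sets. Define $\hat g$ by taking the out-edges of each node from the first realization in which it is reached, and sampling them afresh if there is none.

When a node is first discovered, these edges are unexamined, so $\hat g$ is a correctly distributed realization. No live edge of $\hat g$ leaves $R$. Hence, if $U$ reaches $z$ in $\hat g$, then $z\in R$ or $U\not\subseteq R$. ∎

**Lemma 4.** *Consider an instance with source $s$, with $m'\le N^{O(1)}$ nodes and edges, and with probabilities at least $1/N$. In time $\tilde O(m')$ we can compute the following.*

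*(a) Estimates that, except with negligible probability, satisfy $|\hat q_z-q_z|\le\delta(q_z+\eta)$ for every node $z$.*

*(b) For a given node $z$ with $q_z\ge\eta$, a realization $\hat g$ such that, for every event $\mathcal A$ and up to a negligible additive error,*
$$q_z\Pr[\hat g\in\mathcal A]=(1\pm\delta)\Pr[\mathcal A\text{ and }s\text{ reaches }z].$$

*Proof.* It suffices to obtain errors $O(\delta)$. Replace each edge by a path of $\lceil\log_2N\rceil$ edges with probabilities in $[1/2,1]$ and the same product. Let $m'$ now denote the new size, and let $I=\lceil\log_2(1/\eta)\rceil$.

*The process.* Suppose the nodes are partitioned into classes $C_0=\{s\},C_1,C_2,\dots$, with largest index at most $I+1$. Explore the cascade forward, always expanding a waiting node of the largest class and breaking ties by index. Here, expanding a node reveals its out-edges. A *snapshot at $u$* is the history just before $u$ is expanded.

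If $u$ has class less than $i$, the *$i$-run* from this snapshot expands $u$ and continues as long as a node of class at least $i$ is waiting. No such node is waiting at the snapshot. So the run depends on the past only through the discovered set. Every expansion of a node of class at least $i$ belongs to exactly one $i$-run.

Let $K_1=\lceil CK^2I^2/\delta^2\rceil$ and $w_i=2^{-i}/K_1$. Store $K_1$ copies of the initial snapshot, each of weight $w_0$. In stage $i=1,2,\dots$, launch $2^{i-i'}$ independent $i$-runs from every stored snapshot of class $i'<i$. Store their snapshots at class-$i$ nodes, each with weight $w_i$.

Every snapshot of class $i$ has a unique last earlier snapshot of smaller class. By induction, the expected stored weight of a snapshot equals its probability.

*Concentration.* Fix $j$ and a node $z$ of class at least $j$. Assume that $q_y\ge2^{-i-1}$ for all $y\in C_i$ with $i<j$. Let $Q_j$ be $w_j$ times the number of $j$-runs that expand $z$, and put $b=q_z+2^{-j}$. We claim that, except with negligible probability,
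$$|Q_j-q_z|\le\delta b.\tag{1}$$

For a snapshot, let $r_i$ be the probability that its $i$-run expands $z$. For $i<j$, let $Q_i$ be the weighted sum of $r_{i+1}$ over the stored snapshots of class at most $i$. Then $Q_0=q_z$.

An $i$-run consists of the $(i+1)$-run from its start, followed by the $(i+1)$-runs from its class-$i$ snapshots. For $i<j$, let $Z$ be the sum of $r_{i+1}$ over those snapshots. For $i=j$, let $Z$ indicate whether the run expands $z$. Conditionally on the earlier stages, the runs of stage $i$ are independent, and
$$Q_i-Q_{i-1}=w_i\sum_{\text{runs}}(Z-\mathbb EZ),\qquad w_i\sum_{\text{runs}}\mathbb EZ\le Q_{i-1}.$$

Let $i<j$. At any class-$i$ snapshot, consider the current and later terms of $Z$. Their conditional expected sum is the probability that one of the corresponding $(i+1)$-runs expands $z$. This needs a live path of unrevealed edges from $C_i$ to $z$, so it is at most $\theta_i=\Pr[C_i\text{ reaches }z]$. Expanding $Z^r$ over ordered terms and conditioning successively gives $\mathbb EZ^r\le r!\,\theta_i^{r-1}\mathbb EZ$.

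Lemma 3 with $M=2^{i+1}K$ gives $w_i\theta_i\le2Kb/K_1$. For $i=j$ we have $w_jZ\le b/K_1$. As long as $Q_{i-1}\le2b$, Bernstein's inequality gives $|Q_i-Q_{i-1}|\le\delta b/(I+1)$, except with negligible probability. Summing over the stages proves (1).

*Choosing the classes.* For $j=1,\dots,I$, temporarily put all unclassified nodes in $C_j$ and run the process afresh. Keep in $C_j$ the nodes with $Q_j\ge\frac34 2^{-j}$. The nodes left at the end form $C_{I+1}$.

By (1) and induction, nodes of $C_j$ with $j\le I$ have $q\ge2^{-j-1}$, and every node with $q\ge2^{-j}$ has class at most $j$. Run the process once more with the final classes, and let $\hat q_z$ be the stored weight at $z$. Then (1) proves (a).

*Time.* By (1), a node of class at least $i$ is expanded $O(K_1)$ times in stage $i$. An out-neighbor of a class-$i'$ node has $q\ge2^{-i'-2}$, so its class is at most $i'+2$. Hence the $i$-runs from class $i'$ store nothing when $i>i'+2$, and we skip them. Each node therefore also starts only $O(K_1)$ runs per stage. We abort in the negligible event that these bounds fail.

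The discovered set of a snapshot is a union of prefixes of at most $I+1$ runs. So a membership test takes $O(I)$ dictionary lookups, and nothing is copied. The total time is $\tilde O(m')$.

*Sampling.* Choose a stored snapshot at $z$ uniformly, and sample its unrevealed edges to obtain $\hat g$. Without aborting,
$$\mathbb E[\hat q_z\mathbf 1(\hat g\in\mathcal A)]=\Pr[\mathcal A\text{ and }s\text{ reaches }z].$$
The total stored weight never exceeds $(1+m')^{I+1}=e^{O(\log^2N)}$, so the failure event contributes negligibly. Outside that event, $\hat q_z=(1\pm O(\delta))q_z$. This proves (b). ∎

## IV. The Algorithm for Shallow Cascades

### A. The Idea

We maintain a population of weighted reverse searches. After each layer, we copy or discard searches so that each carries about the same expected prevention value. This is the classical splitting method [15].

A node that belongs to many searches is then a valuable seed, so we buy it and remove those searches. Spending a small part of the budget to shorten searches is in the spirit of [4], [5]. The remaining searches overlap little, and this allows us to estimate their values of $h$ in batches.

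In this section, every edge is subdivided into $\ell=\lceil\log_2N\rceil$ edges with probabilities in $[1/2,1]$ and the same product. Only original nodes are roots or seeds, so $f^*$ is unchanged. Put $t^*=\tau\ell$. Call $v$ *early* if $d_g(s,v)\le t^*$.

Let $h_\tau(\sigma)$ be the conditional probability that $v$ is early. Let $h_{\tau,S}(\sigma)$ be the conditional probability that $v$ is early and $P_g(v)$ meets $S$. Let $f_\tau(S)$ be the contribution of early nodes to $f^*(S)$. Then
$$f_\tau(S_{\rm opt})\ge\mathrm{OPT}-\Lambda_\tau\ge(1-\epsilon)\mathrm{OPT}.\tag{2}$$

**Lemma 5.** *Expanding one layer at most doubles $h_\tau$.*

*Proof.* Suppose that $t$ layers have been expanded, and let $F'$ be a possible next frontier. The new value of $h_\tau$ is the probability that $s$ reaches $F'$ within $t^*-t-1$ steps in $G-X-F$.

Each node of $F'$ has an edge into $F$. In a fresh realization, that edge is live with probability at least $1/2$, independently of $G-X-F$. So the old value is at least half the new one. ∎

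### B. Estimating many searches at once

The next lemma uses random batch deletion, as in the replacement-path algorithm of Weimann and Yuster [14].

**Lemma 6.** *Consider a collection of states, each after a whole number of layers, with total size $\tilde O(Lm)$, where $L\le N^{O(1)}$. Suppose that each node is expanded in at most $L$ of them. In time $\tilde O(L\tau m)$ we can compute positive numbers that, except with negligible probability, satisfy*
$$h_\tau(\sigma)/4\le\hat h(\sigma)\le2(h(\sigma)+\eta)\tag{3}$$
*for every state in the collection.*

*Proof.* Assign the states independently and uniformly to $4Lt^*$ groups. For each group, delete from $G$ the expanded nodes of all its members. Give each member a new sink, with an edge of probability one from each of its surviving frontier nodes. Apply Lemma 4(a).

By Lemma 1(a), the sink of $\sigma$ is reached with probability at most $h(\sigma)$. For the lower bound, take a realization in which the root of $\sigma$ is early, and fix a shortest path from $s$ to $F$ in $G-X$. At most $Lt^*$ other states have expanded a node of this path. So the path survives the grouping with probability at least $3/4$.

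The expected loss in $h_\tau(\sigma)$ is therefore at most a quarter. With probability at least $1/2$ over the grouping, the sink is reached with probability at least $h_\tau(\sigma)/2$. Repeat with $K$ independent groupings, and let $\hat h(\sigma)$ be $\eta$ plus the largest estimate. ∎

### C. The Framework

Given $\gamma\ge\mathrm{OPT}$, set
$$\omega=\frac{\delta^2\gamma}{Ckt^*\ln N},\qquad L=\Big\lceil\frac{12\gamma}{\delta k\omega}\Big\rceil=\tilde O(\tau).$$

**Algorithm 1.** Start with $S_0=\emptyset$ and one active search of weight 1 at every original node $v\neq s$. Repeat the following steps $t^*$ times.

1. Compute $\hat h$ for all active searches by Lemma 6.
2. Replace a search of weight $w$ by $\lfloor y\rfloor$ or $\lceil y\rceil$ copies, with mean $y=w\hat h/\omega$. Give each copy weight $\omega/\hat h$.
3. While some original node lies in $X\cup F$ for at least $L$ active searches, add it to $S_0$ and mark all those searches *removed*. Abort as soon as $|S_0|>\delta k$.
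4. Expand one layer of each active search, independently. If it discovers $s$, mark it *finished*, with protector set $X$. If its frontier is empty, discard it.

Let $\mathrm{cov}(S)$ be the total weight of the finished searches whose protector sets meet $S$. Choose $k-|S_0|$ original nodes greedily for $\mathrm{cov}$, and let $S^*$ be their union with $S_0$. Return $S^*$ and $Y=\omega R+\mathrm{cov}(S^*)$, where $R$ is the number of removed searches.

### D. Performance Guarantee

For the analysis, move each estimate into the interval (3) if it falls outside. This changes the execution with negligible probability. After step 2, every search satisfies
$$wh_\tau\le4\omega,\qquad w(h+\eta)\ge\omega/2.\tag{4}$$

Let $M_S$ be the sum of $w\,h_{\tau,S}(\sigma)$ over all active, removed and finished searches. A removed search keeps the state it had at removal.

**Lemma 7.** *W.h.p., $|M_S-f_\tau(S)|\le\delta\gamma$ at all times, for every set $S$ of at most $k$ original nodes.*

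*Proof.* Initially $M_S=f_\tau(S)$. Process the searches one at a time within steps 2 and 4. Then $M_S$ is a martingale.

In step 2, a search changes $M_S$ by at most $4\omega$, with conditional variance at most $4\omega\,wh_{\tau,S}$. In step 4, its new contribution lies in $[0,8\omega]$, by (4) and Lemma 5. So the conditional variance is at most $8\omega\,wh_{\tau,S}$.

Until the stated bound first fails, $M_S\le2\gamma$. The total conditional variance up to that time is thus at most $24\omega\gamma t^*$. Freedman's inequality bounds the failure probability by $2\exp(-\Omega(\delta^2\gamma/(\omega t^*)))\le N^{-k-4}$. Take a union bound over $S$. ∎

*Proof of Theorem 1.* We check the conditions of Lemma 2. Summing over the removed searches, define
$$W=\sum wh_\tau,\qquad D=\sum w(h-h_\tau+\eta).$$
Steps 2 and 4 do not increase the expected weighted sum of $h-h_\tau+\eta$. Hence $\mathbb ED\le\Lambda_\tau+n\eta\le\mathrm{OPT}$, and $D\le4\,\mathrm{OPT}$ with probability at least $3/4$. By (4),
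$$W\le4\omega R,\qquad \omega R\le2(W+D).\tag{5}$$
By Lemma 1(c), a removed search contributes its full value $wh_\tau$ to $M_S$ whenever $S\supseteq S_0$. Assume the event of Lemma 7.

*Aborting.* At an abort, $\delta k<|S_0|\le k$ and $\omega R\ge\omega L|S_0|>12\gamma$. Also $W\le M_{S_0}\le2\gamma$. So (5) gives $D>4\gamma$. The algorithm therefore does not abort if $D\le4\,\mathrm{OPT}$.

*Quality.* After $t^*$ layers, every active search has $h_\tau=0$. Thus
$$M_{S^*}=W+\mathrm{cov}(S^*),\qquad M_{S_{\rm opt}}\le W+\mathrm{cov}(S_{\rm opt}).$$
At least $(1-\delta)k$ greedy choices were made, so $M_{S^*}\ge(1-1/e-\delta)M_{S_{\rm opt}}$. Lemma 7 and (2) now give condition (i).

*The number $Y$.* By (5), $M_{S_{\rm opt}}\le4Y$, so $Y\ge\mathrm{OPT}/8-\delta\gamma$. Also $Y\le2(M_{S^*}+D)$, which is at most $10\,\mathrm{OPT}+2\delta\gamma$ when $D\le4\,\mathrm{OPT}$. This gives condition (ii).

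**Running Time.** Copies are represented by multiplicities until step 3 ends. At that point each original node lies in fewer than $L$ active searches. The same holds for subdivision nodes, since a search reaches such a node only through the head of its original edge.

Step 4 therefore takes $\tilde O(Lm)$ time, and the hypotheses of Lemma 6 hold in the next round. The $t^*$ rounds take $\tilde O(t^*L\tau m)=\tilde O(m\tau^3)$ time, which also covers the greedy step. ∎

## V. The Algorithm for General Networks

### A. The Idea

We now work in the original graph and expand one node at a time. A search is interrupted once it has become large or is likely to overlap many other searches.

Hybrid sampling is reliable for states with large $h$, because interrupted searches are only mildly correlated. A small uniform sample suffices for states with small $h$. In both cases, we complete each interrupted search independently by Lemma 4. Few interrupted searches meet the rumor, so this step is affordable.

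### B. Short searches

Put $c=(n/k)^{1/3}$ and $\mathrm{vol}(u)=1+n\deg^-(u)/m$. A *truncated* search ends when it discovers $s$, when its frontier is empty, or when the next expansion would bring the expanded volume above $c$. Define
$$J(u)=\sum_{v\ne s}\Pr[\text{the truncated search from }v\text{ expands }u].$$

Run $K$ truncated searches from every root, in total time $\tilde O(cm)$. Let $\tilde J(u)$ be 1 plus $2/K$ times the number of them that expand $u$. Except with negligible probability, $\tilde J(u)\ge J(u)$ for all $u$, and we assume this below. Always $\sum_u\tilde J(u)\le3nc$. Define
$$a(u)=\tilde J(u)/c^2+\mathrm{vol}(u)/c,\qquad\text{so that}\qquad\sum_ua(u)\le5n/c.$$

A *short* search ends when it discovers $s$ or has an empty frontier. It is *interrupted* if the next expansion would bring $\sum_{u\in X}a(u)$ above 1. Let $\sigma_v$ be its final state. A short search is a prefix of a truncated search, and it satisfies
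$$\sum_{u\in X}J(u)\le c^2.\tag{6}$$

**Lemma 8.** *The expected number of roots that are reached by $s$ and whose short search is interrupted is at most $2\,\mathrm{OPT}\,(1+5n/(ck))$.*

*Proof.* By Lemma 1(b), the protector set of such a root has total $a$-weight greater than 1. Put each node $u$ in a set $H$ independently with probability $\min(1,a(u))$. Then $H$ meets each such protector set with probability at least $1/2$. On the other hand, subadditivity gives $f^*(H)\le\mathrm{OPT}\,(1+|H|/k)$. Take expectations. ∎

The next proof is a moment argument of the tree-graph type [18].

**Lemma 9.** *Let $\phi$ map states to $[0,1]$. Let $\Phi=\sum_v\phi(\sigma_v)$, where all short searches use the same realization. If $A\ge\mathbb E\Phi+c^2$, then $\mathbb Ee^{\Phi/(2A)}\le2$.*

*Proof.* Condition on the searches from $j-1$ roots, and let $U$ be the union of their expanded sets. The in-edges of nodes outside $U$ remain independent. So the search from any $v$ can be coupled with a fresh search until the latter expands a node of $U$.

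By (6), the conditional mean of $\Phi$ is at most
$$\mathbb E\Phi+\sum_{u\in U}J(u)\le\mathbb E\Phi+(j-1)c^2\le jA.$$
Multiply by the values of $\phi$ at the $j-1$ roots and sum over the choices of roots. This gives $\mathbb E\Phi^j\le jA\,\mathbb E\Phi^{j-1}$. Hence $\mathbb E\Phi^j\le j!A^j$, and the exponential series gives the claim. ∎

### C. The Framework

For an interrupted state, Lemmas 1(a) and 4 apply to $G-X$ with a sink attached to $F$. They provide two independent operations, each taking $\tilde O(m)$ time.

- *Estimate* returns $\hat h$ with $|\hat h-h|\le\delta(h+\eta)$. As before, we enforce this bound in the analysis.
- *Complete* samples the rest of the realization, approximately conditioned on $s$ reaching $v$, and returns $P_g(v)$.

For a search that ended without interruption, $h\in\{0,1\}$ and the protector set are already known. Given $\gamma\ge\mathrm{OPT}$, set
$$\rho=\frac{Ck\ln N}{\delta^2\gamma},\quad\beta=\frac{\gamma}{\sqrt n},\quad A=c^2+4\sqrt n,\quad B=2KA,\quad T=\lceil\rho B\rceil.$$

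**Algorithm 2.**

1. *Forward sampling.* Simulate the rumor in $T$ independent realizations. In each, select every reached node $v\ne s$ independently with probability $\rho/T$. Run its short search in that realization, sampling unrevealed edges as needed. If Estimate gives $\hat h>\beta$, record the set returned by Complete.
2. *Reverse sampling.* From every root, run a Poisson$(\rho\beta)$ number of independent short searches. If Estimate gives $\hat h\le\beta$, then with probability $\hat h/\beta$ record the set returned by Complete.
3. Let $\hat f(S)$ be $1/\rho$ times the number of recorded sets that meet $S$. Return the greedy set $S^*$ for $\hat f$, and $Y=\hat f(S^*)$.

### D. Performance Guarantee

**Lemma 10.** *W.h.p., $|\hat f(S)-f^*(S)|=O(\delta\gamma)$ for every $S$ with $|S|\le k$.*

*Proof.* Fix $S$. For a state $\sigma$, let $\pi$ be the probability that $\hat h>\beta$. Let $r$ be the probability that the set returned by Complete meets $S$. States with $h<\eta$ contribute $O(n\eta)$ in total, so Lemma 4(b) gives
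$$\sum_v\mathbb E[h(\sigma_v)r(\sigma_v)]=f^*(S)\pm O(\delta\gamma).\tag{7}$$

The forward sample contributes $\sum_v\mathbb E[h\pi r]$ to $\mathbb E\hat f(S)$. The reverse sample contributes $\sum_v\mathbb E[h(1-\pi)r]\pm O(\delta\gamma)$. By (7), the total bias is $O(\delta\gamma)$.

The number of reverse records meeting $S$ is Poisson with mean $O(\rho\gamma)$. It deviates by $\delta\rho\gamma$ with probability at most $2e^{-\Omega(\delta^2\rho\gamma)}$.

For the forward sample, put $\phi=\pi r$. Since $\pi>0$ implies $h\ge\beta/2$, equation (7) gives $\mathbb E\Phi\le4\gamma/\beta=4\sqrt n$. Let $Z_t$ be the sum of $\phi(\sigma_v)$ over the reached roots in realization $t$. These variables are independent, with mean at most $2\gamma$. Each is at most the value of $\Phi$ in its realization, so Lemma 9 gives
$$\mathbb E\exp\big((Z_t-B)_+/B\big)\le1+2e^{-K}.\tag{8}$$

By Bernstein's inequality, the average of the variables $\min(Z_t,B)$ deviates by $\delta\gamma$ with probability at most $2e^{-\Omega(\delta^2\gamma T/B)}$. By (8), the excess $(Z_t-B)_+$ has negligible mean. Also by (8), the average excess exceeds $\delta\gamma$ with probability at most
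$$e^{-\delta\gamma T/B}(1+2e^{-K})^T\le2e^{-\delta\gamma\rho}.$$
So the average of the $Z_t$ is within $O(\delta\gamma)$ of its mean, except with probability $O(e^{-\Omega(\delta^2\rho\gamma)})$.

Given the realizations, the number of forward records meeting $S$ is a sum of independent indicators with mean $(\rho/T)\sum_tZ_t$. Bernstein's inequality applies once more. The total failure probability is at most $N^{-k-4}$, and a union bound over $S$ finishes the proof. ∎

*Proof of Theorem 2.* Lemma 10 and the greedy guarantee give both conditions of Lemma 2. It remains to bound the time.

**Running Time.** For each out-edge of $s$, generate by geometric jumps the list of realizations in which it is live. Realizations with no such edge need no work. Every $v\ne s$ has $q_v\le\min(1,\gamma)$, and the same bound holds for the probability of each out-edge of $s$. So the simulations take expected time
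$$\tilde O\big(m+T\min(1,\gamma)\,m\big)=\tilde O\big(km(c^2+\sqrt n)\big).$$

The short searches in step 1 expand only protectors. Their expected cost is
$$\tilde O\Big(\rho\sum_uf^*(\{u\})(1+\deg^-(u))\Big)=\tilde O(km).$$
By Lemma 8, the expected number of them that are interrupted is $\tilde O(k+n/c)$. Step 2 runs $n\rho\beta=\tilde O(k\sqrt n)$ searches in expectation. Each search of these last two kinds costs $\tilde O(m)$.

Since $kc^2=n/c=k^{1/3}n^{2/3}$, the stated bound follows. It also covers the computation of $\tilde J$ and the greedy step. A guess $\gamma<\mathrm{OPT}$ is reached with negligible probability and costs polynomial expected time. ∎

### E. Comparing to the Existing Works

The bound $O(kmn\log n/\epsilon^2)$ of [1] assumes a lower bound on the optimum of at least one plus the best single-node value. Neither theorem here needs that assumption. The forward sample of Algorithm 2 is the hybrid sampler of [1]. The new ingredients are the interruption rule, the split according to $h$, and the independent completion.

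The algorithm of [9] maximizes the number of users who are not misinformed, which does not give a multiplicative guarantee for $f^*$. The algorithm of [10] uses campaign-specific probabilities, and its running time depends on an additional network parameter. In [11], roots are sampled among the users reached by the rumor, in a model with propagation delays.

## VI. Conclusion and Future Work

We have shown that the MP problem has a near-linear-time $(1-1/e-\epsilon)$-approximation for every budget when the rumor essentially ends within polylogarithmically many rounds. Without a depth assumption, the factor $n$ in the earlier running time can be replaced by $n^{2/3}$, up to the factors hidden in $\tilde O$.

These results do not decide the question of Tong and Du for deep cascades, and we do not claim that the exponents are optimal. The analysis is theoretical, and its logarithmic factors are large. Natural next steps are to reduce the dependence on $\tau$, to remove the dependence on $k$ from Theorem 2, and to test batch estimation experimentally.
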